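# LIMIT LAWS AND ALMOST SURE RATES FOR MONOTONE PERCENTILE REGRESSION UNDER SEQUENTIAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Sequential Monotone Percentile Regression

Subject classification: Primary 62G20; Secondary 62L05, 60F05, 60F15

Key words and phrases: Monotone regression, percentile regression, sequential design, discrepancy, noisy bisection.

**Abstract.** The monotone percentile regression estimator is studied at a point when each observation point may depend on the earlier responses. Under the regularity conditions of Wright (1981), its possible limit laws are determined in terms of bounds on the discrepancy and the spacing of the design. At a point of positive slope, Wright requires the distribution function of the $r$ observation points to be within $o(r^{-1/3})$ of its limit. For his limit law to hold under all sequential designs, this must become $o(r^{-1/3}/\log r)$ on the grid $\{j/r\}$ and $o(r^{-2/3})$ without a grid. Both conditions are sharp. There is also a sequential design, as evenly spread as a random sample, under which the almost sure rate is exactly $(\log\log r/r)^{1/4}$.

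## 1. INTRODUCTION

A nondecreasing percentile curve can be estimated by a max-min formula in sample percentiles, which goes back to Robertson and Waltman (1968). For a Lipschitz curve and $r$ observations, Casady and Cryer (1976) bounded the almost sure error at a point by a multiple of $(\log\log r/r)^{1/4}$. Wright (1981) found the limit law, with norming $r^{1/3}$ at a point of positive slope, and asked whether the almost sure exponent could also be raised to $1/3$. To accommodate random observation points, he put his design condition on their empirical distribution function alone.

Later work includes the distribution theory of Abrevaya (2005), the rates of Mösching and Dümbgen (2020) under weaker design conditions, and the exact cube root law of the iterated logarithm of Dümbgen, Wellner and Wolff (2016) for a monotone density. In these regression results the responses are independent given the whole design. That excludes experiments in which the next point depends on earlier responses. Monotone estimators are used in such experiments (Stylianou and Flournoy (2002)), and the feedback is known to cause bias (Flournoy and Oron (2020)).

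This paper determines how far Wright's results extend when feedback is allowed and his assumptions on the responses are kept. Suppose, for this summary, that the slope is positive and the limiting design is uniform. Let $m$ bound the error in the number of observation points in any interval, so that Wright's condition is $m=o(r^{2/3})$.

Theorem 1 describes all the limit laws that can then occur. Wright's law is the only one if and only if $m=o(r^{1/3})$ or, for designs on the grid $\{j/r\}$, $m=o(r^{2/3}/\log r)$. Theorem 2 shows that the almost sure exponent $1/3$ holds when $m=O(r^{1/3}(\log\log r)^{2/3})$. For $m$ of larger order, under mild monotonicity conditions, it gives the worst almost sure rate and its exact constant. When $m$ is of the size produced by a random sample, the worst rate is that of Casady and Cryer. Thus their exponent cannot be improved for sequential designs.

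The unfavorable designs all use feedback, so they neither contradict Wright's theorem nor answer his question negatively for fixed designs. The loss is due to the estimator, since grouping the observation points restores Wright's law.

The underlying mechanism is known in online learning. Bisection can sort binary responses (Littlestone (1988)), and Kotłowski, Koolen and Malek (2016) used it to force linear regret in online isotonic regression. The order of magnitude in Lemmas 2 and 4 below is that of the sequential complexity bounds in Alon et al. (2021). For the exact constant we use the noisy bisection of Horstein (1963), in the posterior matching form of Shayevitz and Feder (2011). Using a feedback code in this reversed way is an idea from source coding with feedforward; see Weissman and Merhav (2003) and Pradhan (2007).

## 2. ASYMPTOTIC DISTRIBUTIONS UNDER SEQUENTIAL DESIGNS

Fix $p,x_0\in(0,1)$ and put $\sigma^2=p(1-p)$. For $x\in(0,1]$ let $G_x$ be a distribution function with $G_x(\theta(x))=p$, where $\theta$ is nondecreasing. Write $\theta_0=\theta(x_0)$.

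In a *sequential design* there is a filtration $(\mathcal F_k)$ such that the observation point $X_k\in(0,1]$ is $\mathcal F_{k-1}$-measurable, the response $Y_k$ is $\mathcal F_k$-measurable, and $P\{Y_k\le y\mid\mathcal F_{k-1}\}=G_{X_k}(y)$. In this section the design may change with $r$, and $r$ may run through a subsequence.

Let $\nu_r(J)$ count the $k\le r$ with $X_k\in J$, and let $Q_r(J)$ be the $\lceil p\nu_r(J)\rceil$th smallest of the corresponding responses. The estimator is

$$\hat\theta_r=\max_{X_i\le x_0}\ \min_{X_j\ge x_0}Q_r([X_i,X_j]),\tag{1}$$

with $\hat\theta_r=0$ if either index set is empty. Throughout the paper we make Wright's assumptions that, for positive $\alpha,\beta,\eta$,

$$|\theta(x)-\theta_0|=\beta|x-x_0|^\alpha(1+o(1))\quad\text{as }x\to x_0,\tag{2}$$

$$\sup_x|G_x(\theta(x)+u)-p-\eta u|=o(|u|)\quad\text{as }u\to0.\tag{3}$$

The *discrepancy* is $\delta_r=\sup_J|\nu_r(J)-r|J||$, the supremum being over intervals in $(0,1]$. (A continuous, strictly increasing limiting design $F$ with $F'(x_0)>0$ is reduced to the uniform one by replacing $x$ with $F(x)$.) Put

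$$h=\{(\alpha+1)\sigma/(\eta\beta\sqrt r)\}^{2/(2\alpha+1)},\qquad n=rh.$$

Wright's design condition is $\delta_r=o(n)$.

Let $m=m_r>0$, and let $K=K_r$ be a positive integer or $\infty$. A sequence of designs is *admissible* if $P(\mathcal A_r)\to1$, where

$$\mathcal A_r=\{\delta_r\le m,\text{ and distinct observation points are at least }1/K\text{ apart}\}.\tag{4}$$

We assume in this section that

$$m\to\infty,\qquad m=o(n),\qquad b:=\log(Km/r)\to\infty.\tag{5}$$

The last condition says that rounding to multiples of $1/K$ has an effect $o(m)$ on the discrepancy. It is vacuous when $K=\infty$.

Let $Z$ be Bernoulli with mean $p$ and let $\Lambda(\lambda)=\log Ee^{\lambda(Z-p)}$. For $\rho>0$ let $\lambda_-<0<\lambda_+$ be the roots of $\Lambda=\rho$, and put $w(\rho)=\lambda_+-\lambda_-$. Define

$$\Psi(R)=\inf_{\rho>0}\frac{R+\rho}{w(\rho)},\qquad\Psi(\infty)=\sigma^2,\qquad d=m\Psi(b/m).\tag{6}$$

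The function $\Psi$ is concave and nondecreasing, and $\Psi(0)=0$. Let $R_0=-p\log p-(1-p)\log(1-p)$. Keeping only the dominant term in $Ee^{\lambda(Z-p)}$ gives $\sigma^2w(\rho)\le\rho+R_0$, and the difference tends to zero as $\rho\to\infty$. Hence $\Psi(R)=\sigma^2$ for $R\ge R_0$. For $0<R<R_0$ the infimum is attained and is less than $\sigma^2$. Since $\Lambda(\lambda)\le\lambda^2/8$, and $\Lambda(\lambda)\sim\sigma^2\lambda^2/2$ at zero,

$$\Psi(R)\le\sqrt{R/8},\qquad\Psi(R)\sim\sigma\sqrt{R/2}\ \ (R\to0),\qquad d^2\asymp m\min(m,b).\tag{7}$$

Let $W$ be a standard two-sided Wiener process. For $\tau\in\{0,1\}$ put

$$g^\pm(v)=\min_{\pm s\ge0}\{\tau W(s)+|s|^{\alpha+1}-vs\},\qquad\Gamma(v)=g^-(v)-g^+(v).\tag{8}$$

If $\tau=1$, then almost surely no minimizer is zero, so $g^-$ is strictly increasing and $g^+$ is strictly decreasing. If $\tau=0$, then $\Gamma(v)=\alpha\,\mathrm{sgn}(v)\{|v|/(\alpha+1)\}^{(\alpha+1)/\alpha}$. In either case $\Gamma$ is an increasing homeomorphism of the line, and we call its inverse $V_\tau$.

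A line of slope $V_1(0)$ supports $W(s)+|s|^{\alpha+1}$ on both sides of the origin. So $V_1(0)$ is the slope at zero of the greatest convex minorant, which is Wright's limit. His statistic is

$$\{(\alpha+1)(r\eta^2/\sigma^2)^\alpha/\beta\}^{1/(2\alpha+1)}(\hat\theta_r-\theta_0).\tag{9}$$

**THEOREM 1.** *Suppose that (2), (3) and (5) hold and that $d/(\sigma\sqrt n)\to\kappa\in[0,\infty]$.*

*(a) If $\kappa<\infty$, then (9) is tight under every admissible sequence of designs. Its possible subsequential limits are exactly the laws of $V_1(\xi)$, where $\xi$ is any random variable, possibly dependent on $W$, with $|\xi|\le\kappa$.*

*(b) If $\kappa=\infty$, then $(r/d)^{\alpha/(\alpha+1)}(\hat\theta_r-\theta_0)$ is tight under every admissible sequence. Its possible subsequential limits are exactly the laws on $[-c_0,c_0]$, where*

$$c_0=\beta^{1/(\alpha+1)}\{(\alpha+1)/(\alpha\eta)\}^{\alpha/(\alpha+1)}.$$

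*Each law in (a) and (b) is attained along the whole sequence. If $K<\infty$, it is attained by designs on the grid $\{j/K\}$.*

*(c) Let $m/r\le\ell=o(h)$, and compute (1) after replacing each $X_k$ by $x_0+\ell\lceil(X_k-x_0)/\ell\rceil$. Then (9) converges in law to $V_1(0)$ whenever $P\{\delta_r\le m\}\to1$.*

*Proof.* We express the estimator through a cumulative sum process. On a fixed mesh this process behaves as it does for a fixed design. Between mesh points, feedback can produce narrow downward spikes. We show that their greatest depth is asymptotically $d$ and then place one where it is needed.

Put $Z_k=I\{Y_k\le\theta(X_k)\}$ and $\zeta_k=Z_k-p$. Under any design, $Z_k$ is Bernoulli with mean $p$ and is independent of $\mathcal F_{k-1}$.

We use two martingale inequalities. Let $I_k$ be adapted indicators with conditional means $\pi_k$, and let $B_k$ be predictable indicators. The maximal Azuma–Hoeffding inequality is

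$$P\Big\{\Big|\sum_{k\le j}B_k(I_k-\pi_k)\Big|\ge u\text{ and }\sum_{k\le j}B_k\le N\text{ for some }j\Big\}\le2e^{-2u^2/N}.\tag{10}$$

Freedman's (1975) inequality gives $P\{|\sum(I_k-\pi_k)|\ge u,\ \sum\pi_k\le N\}\le2e^{-u^2/(2N+2u)}$.

Take $L=\sigma\sqrt n$ in (a) and (c), and $L=d$ in (b). Define $H,a,\gamma,\tau_r,T_r$ by

$$a=\frac{\beta H^\alpha}{\alpha+1},\quad L=rH\eta a,\quad\gamma=\frac m{rH},\quad\tau_r=\frac{\sigma\sqrt{rH}}L,\quad T_r=\frac{\hat\theta_r-\theta_0}a.\tag{11}$$

Then $H\to0$, $\gamma\to0$, and $L$ exceeds a positive power of $r$. Also $(\tau_r,d/L)\to(\tau,\kappa')$, where $(\tau,\kappa')=(1,\kappa)$ in (a) and $(0,1)$ in (b). In (a), $T_r$ is (9). In (b), $aV_0(1)=c_0(d/r)^{\alpha/(\alpha+1)}$. So both parts say that the limits of $T_r$ are the laws of $V_\tau(\xi)$ with $|\xi|\le\kappa'$.

Fix $v$. Let $y=\theta_0+va$ and $\chi_k(s)=I\{X_k\le x_0+sH\}-I\{X_k\le x_0\}$. Write

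$$S_r(s)=L^{-1}\sum_{k\le r}(p-I\{Y_k\le y\})\chi_k(s)=W_r(s)+A_r(s),\qquad W_r(s)=-L^{-1}\sum_{k\le r}\zeta_k\chi_k(s).$$

We identify $x$ with $s=(x-x_0)/H$, so that $[0,1]$ becomes an interval $\mathcal I_r$. Let $M_r^+(v)$ be the least value of $S_r$ at an observation point $X_j\ge x_0$. Let $M_r^-(v)$ be its least left limit at an observation point $X_i\le x_0$.

Now $Q_r(J)\le y$ if and only if $\sum_{X_k\in J}(p-I\{Y_k\le y\})\le0$. This gives a form of the switching relation of Groeneboom (1985):

$$T_r\le v\iff M_r^-(v)\ge M_r^+(v).\tag{12}$$

On $\mathcal A_r$, every subinterval of $(0,1]$ of length $2m/r$ contains an observation point. Therefore, with $s$ restricted to $\mathcal I_r$,

$$\inf_{\pm s\ge0}S_r(s)\le M_r^\pm(v)\le\inf_{\pm s\ge2\gamma}S_r(s).\tag{13}$$

We first show that feedback does not affect $A_r$.

**Lemma 1.** *There is a constant $c_v$ with the following property. For fixed $s_0,\varepsilon>0$ and large $r$, on $\mathcal A_r$ outside an event of probability at most $r^{-2}$,*

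$$\sup_{|s|\le s_0}\big|A_r(s)-|s|^{\alpha+1}+vs\big|\le\varepsilon,\qquad A_r(s)\ge|s|-c_v\quad(s\in\mathcal I_r).$$

*Proof.* The variable $Z_k-I\{Y_k\le y\}$ is the difference of the indicators of $\{y<Y_k\le\theta(X_k)\}$ and $\{\theta(X_k)<Y_k\le y\}$. Put $f(u)=(\alpha+1)\mathrm{sgn}(u)|u|^\alpha-v$, with positive and negative parts $f^\pm$. If $X_k=x_0+uH$, then by (2) and (3) the two indicators have conditional means $\eta a(f^\pm(u)+o(1))$, uniformly for bounded $u$.

Since $m=o(rH)$, on $\mathcal A_r$ the sums of these means against $\chi_k(s)$ are $L(\int_0^sf^\pm+o(1))$. By Freedman's inequality, the sums of the indicators are within any fixed multiple of $L$ of these values, except with probability exponentially small in $L$. Both sums are monotone in $s$, so finitely many values of $s$ suffice for the first assertion.

Choose $s_1$ with $(\alpha+1)s_1^\alpha\ge|v|+3$. For large $r$ and $X_k>x_0+s_1H$, monotonicity of $\theta$ gives

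$$Z_k-I\{Y_k\le y\}\ge I\{\theta(X_k)-2a<Y_k\le\theta(X_k)\}.$$

Divide this region into blocks of length $H$. On each complete block the conditional means of the last indicators add to $(2+o(1))L$. So the indicators add to at least $L$, except with probability exponentially small in $L$. There are at most $r$ blocks, and it follows that $A_r(s)\ge A_r(s_1)+s-s_1-1$ for $s\ge s_1$ in $\mathcal I_r$. The left side is symmetric. ∎

The next lemma bounds the depth of a spike.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $u\ge1$, and let $E$ be a nonrandom interval of length at most $\varepsilon m/r$. On $\mathcal A_r$, outside an event of probability at most $4e^{-u}$,*

$$\max_t\sum_{X_k\in E,\ X_k\le t}\zeta_k\le(1+\varepsilon)d+2\sqrt{mu}.$$

*Proof.* Denote the partial sums by $\Sigma_t$ and the full sum by $\Sigma_E$. On $\mathcal A_r$ we have $\nu_r(E)\le N:=(1+\varepsilon)m$. By (10), $|\Sigma_E|\le\sqrt{mu}$ except with probability $2e^{-u}$. Put $R=(b+u)/N$. We claim that $\Sigma_t\le N\Psi(R)+|\Sigma_E|$ for all $t$, except with probability $2e^{-u}$.

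If $R\ge R_0$, this follows from $\Sigma_t\le(1-p)\sum_{X_k\in E}Z_k\le\sigma^2N+|\Sigma_E|$.

Otherwise let $\rho$ attain the infimum in (6). For fixed $t$, give an observation in $E$ the weight $\lambda_+$ if $X_k\le t$ and $\lambda_-$ if $X_k>t$. The weights are predictable and $\Lambda(\lambda_\pm)=\rho$. Hence

$$\exp\{w(\rho)\Sigma_t+\lambda_-\Sigma_E-\rho\nu_r(E)\}$$

has mean one. There are at most $2e^b$ multiples of $1/K$ in $E$. Except with probability $2e^{-u}$, the exponent is at most $b+u$ at all of them. Since $|\lambda_-|\le w(\rho)$, this proves the claim for such $t$. By the spacing condition, every partial sum other than $0$ and $\Sigma_E$ occurs at such a $t$.

Finally, subadditivity of $\Psi$ and (7) give $N\Psi(R)\le(1+\varepsilon)d+\sqrt{Nu/8}$. ∎

Call the multiples of $\varepsilon\gamma$ *knots*, and let $W_r^\varepsilon$ be the polygon that agrees with $W_r$ at the knots.

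**Lemma 3.** *For admissible designs and fixed $\varepsilon$, $W_r^\varepsilon$ converges in law to $\tau W$ in the topology of locally uniform convergence. Moreover, $\sup_s|W_r^\varepsilon(s)|/(1+|s|^{3/4})=O_p(1)$, and $W_r^\varepsilon-W_r^1\to0$ in probability, locally uniformly.*

*Proof.* The finite dimensional laws of $W_r$ converge to those of $\tau W$ by the martingale central limit theorem. Indeed, the jumps are at most $1/L$, and the predictable covariations converge because $\delta_r=o_p(rH)$. By (10), $W_r^\varepsilon(s)-W_r(s)=O_p(\sqrt m/L)=o_p(1)$ for each $s$.

On $\mathcal A_r$, at most $(1+1/\varepsilon)rH|s-s'|$ points lie between two distinct knots $s,s'$. So (10) gives

$$E\big[I_{\mathcal A_r}|W_r^\varepsilon(s)-W_r^\varepsilon(s')|^4\big]\le C_\varepsilon|s-s'|^2,$$

first for knots and then, by linear interpolation, for all $s,s'$. Kolmogorov's criterion gives tightness. By scaling it also gives $E[I_{\mathcal A_r}\sup_{|s|\le2^i}|W_r^\varepsilon(s)|^4]\le C'_\varepsilon4^i$. Markov's inequality, summed over $i\ge0$, gives the weighted bound. The last assertion follows from tightness and pointwise convergence. ∎

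Apply Lemma 2 to the cell between the $j$th and $(j+1)$st knots, with $u=\log\{(2+|j|)^2/\gamma\}$. The exceptional probabilities add to $O(\gamma)$. Since $\sqrt m/L=\tau_r\sqrt\gamma/\sigma$, with probability tending to one

$$W_r(s)\ge W_r(s_*)-(1+\varepsilon)d/L-o(1)(1+|s|^{1/2})\quad\text{for all }s,\tag{14}$$

where $s_*$ is the last knot not exceeding $s$. With Lemmas 1 and 3 this yields

$$\lim_{s_0\to\infty}\limsup_{r\to\infty}P\Big\{\inf_{s\in\mathcal I_r,\ |s|\ge s_0}S_r(s)\le1\Big\}=0.\tag{15}$$

Since $S_r(\pm2\gamma)=o_p(1)$, the infima in (13) may thus be taken over a large fixed interval.

Define $g_r^\pm$ and $\Gamma_r$ by (8), with $W_r^1$ in place of $\tau W$. By Lemma 3 they converge in law to $g^\pm$ and $\Gamma$, jointly with $W_r^1$. In (13), use the knots for the upper bound and (14) for the lower bound, and then let $\varepsilon\downarrow0$. We obtain

$$g_r^\pm(v)-\kappa'-o_p(1)\le M_r^\pm(v)\le g_r^\pm(v)+o_p(1).\tag{16}$$

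By (12), $T_r>v$ implies $\Gamma_r(v)\le\kappa'+o_p(1)$, and $T_r\le v$ implies $\Gamma_r(v)\ge-\kappa'-o_p(1)$. Hence $T_r$ is tight.

Let $(T,\tau W)$ be a subsequential limit of $(T_r,W_r^1)$. By the portmanteau theorem, almost surely $\Gamma(v)\le\kappa'$ for every rational $v<T$, and $\Gamma(v)\ge-\kappa'$ for every rational $v>T$. Thus $\xi=\Gamma(T)$ satisfies $|\xi|\le\kappa'$, and $T=V_\tau(\xi)$. So no laws other than those listed can occur.

For (c), apply Lemmas 1 and 3 with $r\ell$ in place of $m$, $K=\infty$ and $\varepsilon=1$. Neither lemma involves $d$. After grouping, the minima in (12) involve only values of $S_r$ at knots, including all knots in $\mathcal I_r$ with $|s|\ge2\gamma$. These minima are therefore $g_r^\pm(v)+o_p(1)$, and the preceding argument applies with $\kappa'=0$.

It remains to attain the laws in (a) and (b). For this we show that Lemma 2 is sharp.

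**Lemma 4.** *Let $m'\le m$ be integers with $m'\sim m$. Suppose that $N=\lfloor e^b\rfloor$ sites on the line are given, or an interval of sites if $b=\infty$. There is a rule that chooses the site $X_k$ from $Z_1,\dots,Z_{k-1}$ and satisfies*

$$\max_t\sum_{k\le m',\ X_k\le t}\zeta_k\ge(1-o_p(1))d.$$

*Proof.* It suffices to obtain $(1-\varepsilon-o_p(1))d$ for fixed $\varepsilon\in(0,1)$, since $\varepsilon$ may then decrease slowly to zero. Constants below may depend on $\varepsilon$ and $p$.

Let $R=(1-\varepsilon)\min(b/m,R_0)$ and $D=\Psi(R)$. By concavity $D\ge(1-\varepsilon)d/m$, so $D\sqrt m\to\infty$ by (7). Let $\rho$ attain the infimum in (6), and write $w=w(\rho)$ and $\mu_\pm=\Lambda'(\lambda_\pm)$. Stationarity gives $1/D=w'(\rho)=1/\mu_+-1/\mu_-$. So for some $q\in(0,1)$,

$$q\mu_+=D=-(1-q)\mu_-,\qquad R=wD-\rho=q(\lambda_+\mu_+-\rho)+(1-q)(\lambda_-\mu_--\rho).$$

The number $\rho$ stays bounded, because $\sigma^2\rho/(\rho+R_0)\le D\le\Psi((1-\varepsilon)R_0)<\sigma^2$. On bounded sets $\Lambda''$ lies between positive constants. Hence $R\asymp\rho$, and $w$, $|\mu_\pm|$ and $D$ are all of order $\sqrt R$.

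Consider an auxiliary experiment with a hidden variable $U$, uniform on $(0,1)$. Let $u_k$ be determined by $P\{U>u_k\mid Z_1,\dots,Z_{k-1}\}=q$, and put $B_k=I\{u_k<U\}$. Given $U$ and the past, draw $Z_k$ from the Bernoulli law exponentially tilted by $\lambda_+$ if $B_k=1$, and by $\lambda_-$ if $B_k=0$.

Since $q\mu_++(1-q)\mu_-=0$, the $Z_k$ are marginally independent Bernoulli variables with mean $p$. Also $u_k$ is a function of $Z_1,\dots,Z_{k-1}$ alone. So a rule based on the $u_k$ may be analyzed in the auxiliary experiment.

Given $U$ and the past, $\zeta_k(B_k-1+q)$ has mean $D$ for either value of $B_k$. Also $\|\sum_{j\le k}\zeta_j\|_2\le\sqrt k$. Consequently

$$\Big\|\sum_{j\le k}B_j\zeta_j-kD\Big\|_2\le2\sqrt k.\tag{17}$$

If $b=\infty$, map the $u_k$ increasingly into the given interval, and (17) completes the proof.

If $b<\infty$, use site number $\lceil Nu_k\rceil$. The posterior density $f_k$ of $U$ after $k$ steps satisfies

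$$\log f_k(U)=w\sum_{j\le k}B_j\zeta_j+\lambda_-\sum_{j\le k}\zeta_j-k\rho.$$

By (17), $\|\log f_k(U)-kR\|_2\le3w\sqrt m\le C\sqrt b$, while $kR\le(1-\varepsilon)b$. Separating the event $\{f_{k-1}(U)>e^{(1-\varepsilon/2)b}\}$, we get, uniformly in $k\le m'$,

$$P\{|u_k-U|\le1/N\}\le C/b+2e^{(1-\varepsilon/2)b}/N\to0.$$

Put $B_k'=I\{\lceil Nu_k\rceil\le\lceil NU\rceil\}$. Then $B_k'\ge B_k$, and the two differ only if $|u_k-U|\le1/N$. Conditioning again on $U$ and the past gives

$$\sum_{k\le m'}(B_k'-B_k)\zeta_k=\mu_-\sum_{k\le m'}(B_k'-B_k)+O_p(\sqrt m)=o_p(mD).$$

So $\sum B_k'\zeta_k=(1+o_p(1))mD$, and this is one of the partial sums in the statement. ∎

Put $m'=\lfloor m-r/K-1\rfloor$, which is asymptotic to $m$, and $r'=r-m'$. Take the first $r'$ points to be $\lceil Kk/r'\rceil/K$, or $k/r'$ if $K=\infty$. Their discrepancy is at most $r/K+1$. Thus $\mathcal A_r$ holds surely, wherever on the grid the last $m'$ points are put. If $\kappa'=0$ there is nothing more to prove.

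Let $\kappa'>0$. By a diagonal argument, the set of laws attained by such designs is weakly closed. Any $\xi$ can be represented, jointly with $\tau W$, as a measurable function of $\tau W$ and an independent uniform variable $U_0$. By approximation in probability, we may therefore assume that

$$\xi=\varphi(\tau W(t_1),\dots,\tau W(t_l),U_0),$$

where $\varphi$ is continuous, $\sup|\varphi|<\kappa'$, and $P\{\xi=0\}=0$.

Let $\tilde W_r$ be the polygonal interpolation, at multiples of $\gamma$, of the contribution of the first $r'$ observations to $W_r$. These points are nonrandom, so by Donsker's theorem the interpolation error is $o_p(1)$ on compact sets. The convergence and the weighted bound in Lemma 3 hold for $\tilde W_r$. Redefine $g_r^\pm$ and $\Gamma_r$ using $\tilde W_r$, and put

$$\xi_r=\varphi(\tilde W_r(t_1),\dots,\tilde W_r(t_l),U_0).$$

Let $v_r$ be the least solution of $\Gamma_r(v)=\xi_r$. Let $s_r$ be the minimizer nearest zero in the definition of $g_r^+(v_r)$ if $\xi_r<0$, and of $g_r^-(v_r)$ otherwise. Since $\Gamma$ is strictly increasing, $(\xi_r,v_r,g_r^\pm)$ converges in law to $(\xi,V_\tau(\xi),g^\pm)$, the functions converging locally uniformly. Also $s_r=O_p(1)$.

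Run the rule of Lemma 4 in the interval whose rescaled form is $(s_r+2\gamma,s_r+3\gamma]$ if $\xi_r<0$, and $(s_r-3\gamma,s_r-2\gamma]$ otherwise. It contains at least $\lfloor e^b\rfloor$ grid points. Stop as soon as the maximal partial sum reaches $L|\xi_r|$, and put all unused points at $x=1$. (Omit the search if the interval is not contained in $(0,1]$, an event whose probability tends to zero.)

The maximal partial sum changes by at most one at each step, and by Lemma 4 it reaches its target with probability tending to one. The total of the $\zeta_k$ used in the search is $O_p(\sqrt m)=o_p(L)$. So, on compact sets, the search adds $o_p(1)$ to $W_r$ outside the search interval. On the closure of that interval it adds a function with minimum $-|\xi_r|+o_p(1)$.

By Lemma 1, (13) and (15), for fixed $v$ and on $\{\xi_r<0\}$,

$$M_r^-(v)=g_r^-(v)+o_p(1),$$

$$g_r^+(v)+\xi_r-o_p(1)\le M_r^+(v)\le g_r^+(v_r)-(v-v_r)s_r+\xi_r+o_p(1).$$

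Since $g_r^+(v_r)+\xi_r=g_r^-(v_r)$, it follows that

$$g_r^-(v)-g_r^-(v_r)+(v-v_r)s_r-o_p(1)\le M_r^-(v)-M_r^+(v)\le\Gamma_r(v)-\xi_r+o_p(1).$$

In the limit the right side is negative when $v<V_\tau(\xi)$. The left side is positive when $v>V_\tau(\xi)$, because $s_r\ge0$ and $g^-(v)>g^-(V_\tau(\xi))$. (For $\tau=0$ this uses $V_0(\xi)<0$.) The event $\{\xi_r>0\}$ is symmetric. By (12), $P\{T_r\le v\}\to P\{V_\tau(\xi)\le v\}$ at every continuity point. This proves Theorem 1. ∎

**COROLLARY 1.** *Under (2), (3) and (5), the statistic (9) converges in law to Wright's limit for every admissible sequence of designs if and only if*

$$m\min\{m,\log(Km/r)\}=o(r^{2\alpha/(2\alpha+1)}).$$

*For $K=\infty$ this means $m=o(r^{\alpha/(2\alpha+1)})$. For $r\le K\le r^C$, with $C$ fixed, it means $m=o(r^{2\alpha/(2\alpha+1)}/\log r)$.*

*Proof.* By (7) the condition says that $\kappa=0$. If it fails, apply Theorem 1 along a subsequence on which $\kappa\in(0,\infty]$ exists. For finite $\kappa$ note that $V_1(\kappa)>V_1(0)$ almost surely. For the last statement use $\log m\le b\le C\log r$. ∎

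For example, take $\alpha=1$, $K=r$ and $m=r^{2/3}/\sqrt{\log r}$. Wright's design condition holds, and yet the error can be of exact order $r^{-1/3}(\log r)^{1/8}$.

The designs in the proof use knowledge of $\theta$, but none is needed to reach the end points in (b). Search in $E=(x_0+2m/r,x_0+3m/r]$ without stopping. Feed the rule the variables $\tilde Z_k=I\{Y_k\le\tilde\theta\}$, where $\tilde\theta=Q_{r'}(E)$. Since $(m/r)^\alpha=o(m^{-1/2})$, Chebyshev's inequality gives $\sup_E|\tilde\theta-\theta(x)|=O_p(m^{-1/2})$. Given the first $r'$ observations, the law of $(\tilde Z_k)$ therefore has Kullback–Leibler divergence $O_p(1)$ from the Bernoulli product law. So the conclusion of Lemma 4 holds for the $\tilde Z_k$. Moreover $\sum|\tilde Z_k-Z_k|=O_p(\sqrt m)=o_p(d)$. Hence $M_r^+(v)\le-1+o_p(1)$ and $M_r^-(v)=g^-(v)+o_p(1)$, and the limit in (b) is $-c_0$. Searching on the left gives $c_0$.

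## 3. ALMOST SURE RATES

We now consider a single infinite sequential design, with no restriction on spacing. Condition (5) is no longer assumed. Put

$$e_r=r^{\alpha/(2\alpha+1)}(\log\log r)^{(\alpha+1)/(2\alpha+1)},\qquad c_1=\sigma^{2\alpha/(\alpha+1)}c_0.$$

**THEOREM 2.** *Suppose that (2) and (3) hold. In (b) and (c), let $m_r$ be nondecreasing, with $m_r/r$ nonincreasing to zero and $m_r/e_r\to\infty$.*

*(a) If $\limsup\delta_r/e_r<\infty$ almost surely, then almost surely*

$$\limsup(r/\log\log r)^{\alpha/(2\alpha+1)}|\hat\theta_r-\theta_0|<\infty.$$

*(b) If $\limsup\delta_r/m_r\le1$ almost surely, then almost surely*

$$\limsup(r/m_r)^{\alpha/(\alpha+1)}|\hat\theta_r-\theta_0|\le c_1.$$

*(c) There is a sequential design, whose rule depends only on $x_0$, $p$ and $(m_r)$, such that $\delta_r\le m_r+O(\log r)$ for every outcome and almost surely*

$$\lim(r/m_r)^{\alpha/(\alpha+1)}(\hat\theta_r-\theta_0)=-c_1.$$

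*Proof.* For (a) and (b) it suffices to work on the event that $\delta_r\le m_r$ for all large $r$. In (a) take $m_r$ to be an arbitrary integer multiple of $e_r$. In (b) multiply $m_r$ by a constant arbitrarily close to one.

Use (11) with $K=\infty$ and $L=d=\sigma^2m_r$. Again $H\to0$, $\gamma\to0$, and $L$ exceeds a positive power of $r$, so Lemmas 1 and 2 apply. Direct calculation gives

$$\tau_r^2\log\log r\asymp(e_r/m_r)^{(2\alpha+1)/(\alpha+1)}.\tag{18}$$

Let $\mathcal S_r$ be any nonrandom set of at most $r^2$ reals. We claim that almost surely, for large $r$ and uniformly in $s\in\mathcal S_r$,

$$|W_r(s)|\le C\tau_r\sqrt{\log\log r}\,(1+|s|^{3/4})+o(1).\tag{19}$$

For $2^i\le r<2^{i+1}$, let $\bar H$ be the value of $H$ at $2^i$. Then $H\asymp\bar H$ and $m_r\le2m_{2^i}$. Put $t_j=x_0+j\bar H/i$. For large $i$, at most $N_j=2^{i+1}\bar H(1+|j|/i)$ points lie between $x_0$ and $t_j$ at any time in this block.

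By (10), the corresponding sum of the $\zeta_k$ stays below $\{N_j\log((2+|j|)i)\}^{1/2}$ in absolute value throughout the block, except with probability $2((2+|j|)i)^{-2}$. These probabilities are summable in $i$ and $j$.

Between a point of $\mathcal S_r$ and the nearest $t_j$ there are $O(rH/\log r+m_r)$ observation points. By (10), their sum is $O(\sqrt{rH+m_r\log r})$, except with probability $2r^{-4}$. The Borel–Cantelli lemma now gives (19).

Let $\mathcal S_r$ contain $\pm1$ and the end points of all cells that meet $\mathcal I_r$. Lemma 2 with $u=4\log r$ shows that almost surely

$$W_r(s)\ge W_r(s_*)-(1+\varepsilon)-o(1)\quad\text{uniformly on }\mathcal I_r.\tag{20}$$

The conclusions of Lemma 1 also hold almost surely for large $r$.

In (b), the quantity in (18) tends to zero. So (13), (19) and (20) show that, with $\tau=0$ in (8),

$$g^\pm(v)-1\le\liminf M_r^\pm(v)\le\limsup M_r^\pm(v)\le g^\pm(v)$$

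almost surely for every rational $v$. By (12), $\limsup|T_r|\le V_0(1)$, which is (b).

In (a), the quantity in (18) is bounded. The same estimates give a constant $C'$ such that eventually $M_r^\pm(0)\ge-C'$ and $W_r(\pm1)\le C'$. Now $M_r^-(v)$ is nondecreasing in $v$, and for fixed $v$ we eventually have $M_r^+(v)\le S_r(1)\le C'+2-v$. Hence eventually $T_r\le2C'+3$. The lower bound is symmetric. Since $a\asymp(\log\log r/r)^{\alpha/(2\alpha+1)}$, this proves (a).

For (c), let $(x_k)_{k\ge1}$ be the van der Corput sequence in $(0,1)$, whose discrepancy is $O(\log r)$ (Kuipers and Niederreiter (1974)). Consider those intervals $J_j=(x_0+2^{-j},x_0+2^{1-j}]$ that lie in $(0,1]$. Each has a *current interval*, which is initially the interior of its left half.

Suppose that $x_k$ lies in the right half of $J_j$ and that at most $m_k-1$ points have so far been moved in $J_j$. Then *move* the point, by taking $X_k$ to be the midpoint of the current interval. Put $\tilde Z_k=I\{Y_k\le\hat\theta_{k-1}\}$. Replace the current interval by its open right half if $\tilde Z_k=1$, and by its open left half otherwise. In all other cases take $X_k=x_k$.

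The times of the moves are nonrandom. In each $J_j$, the moved points with $\tilde Z_k=1$ lie to the left of those with $\tilde Z_k=0$. Every move is leftward and stays within one $J_j$, so the moves increase $\nu_r((0,t])$ by an amount between $0$ and $m_r$. Thus $\delta_r\le m_r+O(\log r)$.

By (b), almost surely $\hat\theta_r\to\theta_0$ and $\liminf T_r\ge V_0(-1)$. Lemma 1 and (19) remain available, since their proofs are unchanged under the bound $\delta_r\le2m_r$.

Choose $j=j(r)$ with $2^{-j}\le H\sqrt\gamma<2^{1-j}$. Let $\mathcal K_r$ be the set of times up to $r$ at which a point of $J_j$ was moved. Since $j(r)\to\infty$, we have $\min\mathcal K_r\to\infty$.

Also $r2^{-j}\asymp m_r/\sqrt\gamma$. So for fixed $\varepsilon>0$ and large $r$, more than $m_r$ of the $x_k$ with $(1-\varepsilon)r<k\le r$ fall in the right half of $J_j$. One of them is not moved. At that time the number of moves exceeds $m_k-1\ge(1-\varepsilon)m_r-1$. Hence $|\mathcal K_r|\sim m_r$.

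The conditional probability that $\tilde Z_k\ne Z_k$ is $|G_{X_k}(\hat\theta_{k-1})-p|$. Almost surely this tends to zero uniformly over $k\in\mathcal K_r$. By (10) and the Borel–Cantelli lemma, almost surely

$$\sum_{\mathcal K_r}|\tilde Z_k-Z_k|=o(m_r),\qquad\sum_{\mathcal K_r}Z_k\sim pm_r,\qquad\text{and so}\quad\sum_{\mathcal K_r}\tilde Z_k\zeta_k\sim L.$$

Let $t$ be the largest $X_k$ with $k\in\mathcal K_r$ and $\tilde Z_k=1$. The observations in $(x_0,t]$ are those with $k\in\mathcal K_r$ and $\tilde Z_k=1$, together with those with $x_0<x_k\le t$.

The indices of the second kind form one of at most $r+1$ nonrandom sets. Each has size $O(m_r/\sqrt\gamma)=O(m_r^{3/2})$, because $1/(\gamma m_r)=\sigma^2\tau_r^2$ is bounded. By (10), their contribution to the sum of the $\zeta_k$ is almost surely $O(m_r^{3/4}\sqrt{\log r})=o(L)$. Since $(t-x_0)/H\to0$, Lemma 1 now gives $M_r^+(v)\le-1+o(1)$.

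The observation points in $(0,x_0]$ are nonrandom, so (19) applies to all values of $W_r$ on that side. Hence $M_r^-(v)\ge g^-(v)-o(1)$. For $V_0(-1)<v<0$ we have $g^-(v)=\Gamma(v)>-1$, so (12) gives $T_r\le v$ eventually. Thus $T_r\to V_0(-1)$ almost surely, which is (c). ∎

By part (c), the discrepancy bound in (a) cannot be replaced by any such $m_r$. For independent uniform points, $\limsup\delta_r/(\tfrac12r\log\log r)^{1/2}=1$ almost surely, by the functional law of Finkelstein (1971). Taking $m_r=(\tfrac12r\log\log r)^{1/2}$ for large $r$ gives the following.

**COROLLARY 2.** *Suppose that (3) holds and that $\theta'(x_0)=\beta>0$. Every sequential design with $\limsup\delta_r/(\tfrac12r\log\log r)^{1/2}\le1$ almost surely satisfies*

$$\limsup(r/\log\log r)^{1/4}|\hat\theta_r-\theta_0|\le2^{1/4}\{p(1-p)\beta/\eta\}^{1/2}\quad\text{almost surely}.$$

*For one such design the upper limit is a limit, and equality holds.*

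The designs in Corollary 2 all satisfy Wright's condition, so that condition alone does not permit any improvement of the exponent $1/4$ once feedback is allowed. We have not found the best almost sure constant in the boundary case $m_r\asymp e_r$, where the spikes and the fluctuations of the iterated logarithm are of the same size.
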